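\documentclass[aps,pre,preprint]{revtex4}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{From how many teachers can a student learn optimally?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study on-line Hebbian learning from diluted binary perceptrons (majorities of $m$ bits) when one algorithm has to serve several values of $m$. All results concern the equation of motion of the overlap in the large size limit, with the error measured by the teacher--student angle. We first consider algorithms that depend only on the stability and the overlap, a class that contains the variationally optimal ones. We prove that the optimal exponential rate can be attained for any finite set of teachers, and for no infinite set. Exponential convergence at any rate for one teacher forces failure on a set of teachers of positive upper density, and an algorithm that never fails is limited to a power law. Knowing $m$ only within a factor of two raises the worst-case delay of the learning curve from $O(m^{1/2})$ to $m^{3/2+o(1)}$. In contrast, we construct an algorithm that counts the examples, knows neither the overlap nor $m$, and attains the optimal rate for every finite $m$.
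\end{abstract}

\maketitle

\section{Introduction}

In on-line learning a network uses each example once and then discards it \cite{engel}. For the perceptron, the update that lowers the error fastest is given by the variational method of Kinouchi and Caticha \cite{kc}. The method takes the distribution of the teacher's field as an input \cite{reimann}, so it matters what happens when the student's assumptions are wrong. Copelli \emph{et al.} mapped the effect of a misjudged noise level \cite{copelli}. Kuva \emph{et al.} observed that the algorithm made for Gaussian fields still works well for another continuous distribution \cite{kuva}.

Neirotti found that diluted teachers are far less forgiving \cite{neirotti}. In his analysis, the student that is optimal for the majority of $m$ bits keeps a residual error when taught the majority of $n$ bits, unless $m/n$ is an odd square. He noted that the Hebb rule has no such defect, and concluded that the fastest learning requires inferring the dilution. He later proposed a parallel strategy, which is reported to saturate Bayesian bounds when it succeeds and to fail in a denumerable set of cases \cite{parallel}.

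These works examine particular algorithms. They leave open whether fragility is a flaw of those algorithms or the price of speed. In this article we ask for which \emph{sets} of teachers there exists any algorithm that is fast for all of them.

We use the setting of Ref.~\cite{neirotti}. The teacher $\mathbf B\in\mathbb R^N$ has $m$ equal non-zero entries, with $m$ odd. It labels uniformly drawn inputs $\mathbf S\in\{\pm1\}^N$ by $\sigma=\mathrm{sgn}(\mathbf B\cdot\mathbf S)$. The student is updated by
\[
\mathbf J\to\mathbf J+\sqrt Q\,\Phi\,\frac{\sigma\mathbf S}{\sqrt N},\qquad Q=\frac{|\mathbf J|^2}{N},
\]
and $\Phi$ is the algorithm. Let $R$ be the cosine of the angle between $\mathbf J$ and $\mathbf B$, let $x=|\mathbf B\cdot\mathbf S|/|\mathbf B|$, and let $\phi=\sigma\mathbf J\cdot\mathbf S/|\mathbf J|$ be the stability. The law $P_m$ of $x$ has \emph{atoms} at $j/\sqrt m$, $j=1,3,\dots,m$, with masses
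\[
p(m,j)=2^{1-m}\binom{m}{(m+j)/2}.
\]
The typical, undiluted teacher is denoted by $m=\infty$. Its law $P_\infty$ has density $2\rho$ on $(0,\infty)$, where $\rho$ is the standard Normal density. After $\alpha N$ examples, in the limit $N\to\infty$, the overlap obeys \cite{neirotti}
\begin{equation}
\frac{\dd R}{\dd\alpha}=v_m\equiv\av{\Phi\,(x-R\phi)-\frac R2\,\Phi^2}_m,\qquad \phi=Rx+\sqrt{1-R^2}\,Z,
\label{flow}
\end{equation}
with $R(0)=0$. Here $x\sim P_m$, and $Z$ is an independent standard Normal variable. Equation (\ref{flow}) is our model, and we make no claims about finite $N$. As in Ref.~\cite{neirotti}, the error is $e_g=\arccos(R)/\pi$, which is the disagreement on isotropic test inputs.

We distinguish two kinds of students. An \emph{overlap-driven} student is any Borel function $\Phi(\phi,R)$; we put $v_m=-\infty$ if $\av{\Phi^2}_m=\infty$. All the optimal algorithms of Ref.~\cite{neirotti} are of this kind. Such a student \emph{learns} $m$ if $v_m>0$ on $(0,1)$ and $\alpha(R)=\int_0^R\dd R'/v_m(R')$ is finite for all $R<1$. Otherwise it \emph{fails} on $m$. A locally Lipschitz flow cannot cross a point where $v_m\le0$, and this is the origin of the residual error. A \emph{clock-driven} student is a function $\Phi(\phi,\alpha)$.

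Completing the square in (\ref{flow}) gives $\dd R^2/\dd\alpha\le\av{(x-R\phi)^2}_m=1-R^2$. For a student with $R\to1$ we may therefore define the \emph{rate} and the \emph{delay}
\[
\kappa_m=\limsup_{\alpha\to\infty}\frac{-\ln(1-R^2)}{\alpha}\in[0,1],\qquad
\Delta_m=\lim_{\alpha\to\infty}\left[\alpha+\ln(1-R^2)\right]\in[0,\infty].
\]
A finite delay means $e_g\sim\pi^{-1}\mathrm e^{-(\alpha-\Delta_m)/2}$, and it implies the optimal rate $\kappa_m=1$. In case of failure we put $\kappa_m=0$ and $\Delta_m=\infty$.

Our method treats (\ref{flow}) as the estimation of a Normal mean. We borrow the identities of Brown and Stein, which link the risk to the Fisher information and to a differential expression \cite{brown,stein}. The principle that doing unusually well at one point must be paid for nearby is also classical \cite{bickel,brownlow}. What is specific here is that only averages over the laws $P_m$ are constrained, so the price depends on the arithmetic of the numbers $j/\sqrt m$.

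\section{Analytical results}

Dilutions are finite and odd unless we say otherwise, and densities are relative to the odd integers. The letters $c,C$ denote positive constants that may change from line to line.

\begin{theorem}
For overlap-driven students the following holds.

(a) For every finite set of dilutions, some student has finite delay on all of them. A student with $\kappa_n=1$ for one $n$ learns only finitely many $m$, and fails on $m=\infty$.

(b) A student with $\kappa_n>0$ for one $n$ fails on a set of dilutions of positive upper density. For every $n$ and $\eta>0$, some student has $\kappa_n>0$ and fails on a set of upper density at most $\eta$.

(c) Suppose a student fails on at most finitely many dilutions. Then for every $n$ that it learns and every $\epsilon>0$, we have $e_g\ge\alpha^{-4-\epsilon}$ for large $\alpha$. Some student learns every $m$ with $e_g\le C_m\alpha^{-3/2}$.
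\end{theorem}

Finite sets are thus free as far as the rate is concerned, but they cost time. For a set $M$ of dilutions let $\Delta(M)=\inf\max_{m\in M}\Delta_m$, where the infimum is over overlap-driven students. Let $M_X$ be the set of odd integers in $[X,2X]$.

\begin{theorem}
For a known dilution, $\Delta(\{m\})\le C\sqrt m$. For every $\epsilon>0$ and all large $X$,
\[
X^{3/2-\epsilon}\le\Delta(M_X)\le C\,X^{3/2}\ln^2X .
\]
\end{theorem}

\begin{theorem}
There is a clock-driven student with $|\Phi|\le1$ that has $R\to1$ and finite delay for every finite $m$.
\end{theorem}

This section proves the impossibility statements. The algorithms are constructed in Sec.~\ref{sec:alg}.

\emph{Reduction.} For an overlap-driven student put
\[
t=\frac{R}{\sqrt{1-R^2}}=\cot(\pi e_g),\qquad \psi=\frac\phi R=x+\frac Zt,\qquad \Phi=\frac{1-R^2}{R}\,f(\psi).
\]
The student is now a choice of a function $f$ for each $t>0$. Since $x-R\phi=(1-R^2)(x-tZ)$, Eq.~(\ref{flow}) becomes
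\begin{equation}
\frac{\dd t^2}{\dd\alpha}=G_m[f]\equiv\av{2f(\psi)(x-tZ)-f(\psi)^2}_m=1+t^2-\av{(f(\psi)-x+tZ)^2}_m .
\label{gain}
\end{equation}
If the student learns $m$, the time needed to reach $t$ and the delay are
\begin{equation}
\alpha_m(t)=\int_0^t\frac{2s\,\dd s}{G_m},\qquad
\Delta_m=\int_0^\infty\left(\frac1{G_m}-\frac1{1+s^2}\right)2s\,\dd s .
\label{time}
\end{equation}

The gain $G$ is linear in the law of $x$. So a student that learns several teachers has positive gain on all their mixtures. For a finite measure $\nu$, let $\av\cdot_\nu$ and $G_\nu$ be defined with $\nu$ in place of $P_m$, and set
\[
D_\nu(\psi)=\int t\rho\big(t(\psi-x)\big)\,\dd\nu(x),\qquad \I(\nu)=\int\frac{D_\nu'^2}{D_\nu}\,\dd\psi .
\]
We write $D_m$ for $D_{P_m}$. We have $G_\nu=2\av{xf}_\nu+2\int fD_\nu'-\av{f^2}_\nu$, and the Cauchy--Schwarz inequality gives
\begin{equation}
G_\nu[f]+\frac12\int f^2D_\nu\,\dd\psi\le4\left[\av{x^2}_\nu+\I(\nu)\right].
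\label{key}
\end{equation}
Note that $\av{x^2}_m=1$ for all $m$.

The atoms of one teacher $m\in M_X$ can be told apart once $t\gg\sqrt X$. A smooth mixture of these teachers hides them almost up to $t=X$. To make this precise, fix a smooth function $\chi$ that is positive on $(1,2)$ and zero elsewhere. Define the probability measure
\[
\nu_X=\sum_{m\in M_X}\omega(m)P_m,\qquad \omega(m)\propto\chi(m/X)^2 .
\]
The next two lemmas are proved in the Appendices.

\begin{lemma}
(i) For $t\ge1$ we have $\lim_{m\to\infty}\I(P_m)=\I(P_\infty)\le Ct$.

(ii) Let $0<\epsilon\le\frac12$, $X\ge X_0(\epsilon)$ and $1\le t\le X^{1-\epsilon}$. Then $\I(\nu_X)\le C\sqrt X$.

(iii) If in addition $t\ge\sqrt X$, then $D_{\nu_X}\ge c\rho$ on $[50/\sqrt X,\ln t]$.

The constants $c,C$ are absolute.
\end{lemma}

\begin{lemma}
Fix $\delta\in(0,1)$ and let $t\to\infty$ with $X=\delta^2t^2$. Let $\nu_g$ be obtained from $\nu_X$ by deleting any teachers whose total weight tends to zero. Then, eventually,
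\begin{equation}
\I(\nu_g)\le C\delta t+o(t),\qquad D_{\nu_g}\ge c\rho\quad\text{on }[50/\sqrt X,\ln t],
\label{good}
\end{equation}
with $c,C$ independent of $\delta$.
\end{lemma}

\emph{The price of speed.} Fix a teacher $n$. In the proof of Theorem 1 that follows, constants may depend on $n$. Put
\[
a=1/\sqrt n,\qquad A=[a/2,\sqrt n+1],\qquad E=\int_Af^2\,\dd\psi .
\]
We need two bounds, valid for large $t$:
\begin{gather}
G_n[f]\le2t^{3/2}\sqrt E+1,\label{price1}\\
E\le Lt\quad\Longrightarrow\quad G_n[f]\le(1-c_L)(1+t^2),\qquad c_L>0.\label{price2}
\end{gather}
For (\ref{price1}), split the average in (\ref{gain}) according to whether $\psi\in A$. On $A$ use the Cauchy--Schwarz inequality and $D_n\le t\rho(0)$. The rest is at most $\av{(x-tZ)^2\one_{\psi\notin A}}_n=o(1)$, because all atoms of $P_n$ are interior to $A$.

For (\ref{price2}), define $r$ by $(2r^3/3)^{1/2}=\sqrt L+1$ and let $g(z)=f(a+z/t)/t$. For large $t$ we have $\int_{-r}^rg^2\le E/t\le L$. Keep only the atom $a$ in (\ref{gain}) and use the triangle inequality in $L^2[-r,r]$:
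\[
1+t^2-G_n\ge p(n,1)\,\rho(r)\,t^2\int_{-r}^r\big(g(z)+z-a/t\big)^2\dd z\ge p(n,1)\,\rho(r)\,t^2 .
\]

\emph{Impossibility in Theorem 1(a).} Suppose the student learns $m=\infty$, or infinitely many finite $m$. Fix $t\ge1$. By (\ref{key}), $\int f^2D_m\le8[1+\I(P_m)]$ for these $m$. The central limit theorem gives $D_m\to D_\infty$ pointwise. Hence Fatou's lemma and Lemma 1(i) give $\int f^2D_\infty\le Ct$ in both cases. Since $D_\infty\ge c$ on $A$, we get $E\le Ct$. By (\ref{price2}), $\dd\ln(1+t^2)/\dd\alpha\le1-c$ for teacher $n$ and all large $t$. Thus $\kappa_n<1$.

\emph{Impossibility in Theorem 1(b).} If $\kappa_n>0$, then $G_n$ is not $o(t^2)$. By (\ref{price1}) there is $\gamma>0$ such that $E\ge\gamma t$ along a sequence $t\to\infty$. Suppose the failures have density zero. Their weight in $\nu_X$ then tends to zero, because $\omega\le C/X$. Delete them and apply Lemma 2. We have $G_{\nu_g}>0$, so (\ref{key}) and (\ref{good}) give
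\[
c\gamma t\le\int f^2D_{\nu_g}\le C\delta t+o(t).
\]
This is false when $\delta$ is small enough.

\emph{Impossibility in Theorem 1(c).} Take $X=t^{1/(1-\epsilon)}$ with $\epsilon$ small. For large $t$ the student learns all of $M_X$, so $G_{\nu_X}>0$. Lemma 1 and (\ref{key}) give $E\le C\sqrt X$, and (\ref{price1}) gives $G_n\le Ct^{3/2}X^{1/4}$. By (\ref{time}),
\[
\alpha_n(t)\ge c\,t^{\frac12-\frac1{4(1-\epsilon)}}.
\]
The claim follows because $e_g\sim1/(\pi t)$ and $\epsilon$ is arbitrary.

\emph{Lower bound in Theorem 2.} We may assume that the student learns all of $M_X$. Put $T=X^{1-\epsilon}$. For $1\le t\le T$, Eq.~(\ref{key}) and Lemma 1(ii) give $\sum_m\omega(m)G_m\le C\sqrt X$. By Jensen's inequality, $\sum_m\omega(m)/G_m\ge c/\sqrt X$. Therefore (\ref{time}) gives
\[
\sum_m\omega(m)\Delta_m\ge c\,\frac{T^2-1}{\sqrt X}-\ln(1+T^2)\ge c\,X^{3/2-2\epsilon}.
\]
Again $\epsilon$ is arbitrarily small.

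\section{Explicit algorithms}\label{sec:alg}

We use the following standard consequences of Stirling's formula and Hoeffding's inequality:
\begin{equation}
\begin{gathered}
p(m,j)\le C/\sqrt m,\qquad p(m,j)\ge c/\sqrt m\ \ \text{if } j\le\sqrt m,\qquad P_m(x>r)\le2\mathrm e^{-r^2/2},\\
p(m,j)=\frac4{\sqrt m}\,\rho(x)\left[1+O\!\left(\frac{1+x^4}m\right)\right]\quad\text{if } x=\frac j{\sqrt m}\le m^{1/8}.
\end{gathered}
\label{stirling}
\end{equation}
By conditioning on $Z$, the probability that $\psi$ lies in an interval of length $r$ is at most $C(r+1/\sqrt m)$.

Since $\av{x^4}_m\le3$, H\"older's inequality gives $\av x_m\ge3^{-1/2}>\frac12$. The constant $f=\frac12$ therefore has $G_m\ge\frac14$ for all $m$ and $t$. We use it on an initial bounded range of $t$, and from now on $t\ge1$.

The gain is concave in $f$ and vanishes at $f=0$. Hence $G_m[\sum a_if_i]\ge\sum a_iG_m[f_i]$ whenever $a_i\ge0$ and $\sum a_i\le1$. For $f\ge0$ of bounded variation, integration by parts gives
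\begin{equation}
G_m[f]\ge-2\int D_m\,\dd f-\av{f^2}_m .
\label{stein}
\end{equation}
Thus $f$ should fall where $\psi$ is likely and rise where it is not.

\emph{The gap at the origin.} Guided by Hardy's inequality, let $f_H(\psi)=1/\max(\psi+4/t,\,2/t)$. Then $-2f_H'-f_H^2$ equals $f_H^2$ for $\psi>-2/t$, and $-t^2/4$ for $\psi<-2/t$. Condition on $y=tx$, and keep only $-2<Z<0$ in the positive part. The average is then at least
\[
t^2\left[\frac{0.47}{(y+4)^2}-\frac14\Pr(Z>y+2)\right]\ge\frac{t^2}{3(y+4)^2}.
\]
Here we used that $(y+4)^2\Pr(Z>y+2)$ decreases on $y\ge0$ from a value below $0.37$. Consequently
\begin{equation}
G_m[f_H]\ge\tfrac13H_m,\qquad H_m\equiv\av{(x+4/t)^{-2}}_m\ge c\min(\sqrt m,t).
\label{hardy}
\end{equation}
The last bound follows from $P_m(x\le r)\ge cr$ at $r=1/\min(\sqrt m,t)$.

\emph{Finite sets of teachers.} Let $\mathcal A$ be the set of all atoms of the teachers in a finite set $M$. Let $d(x)$ be the distance from $x$ to $\mathcal A\setminus\{x\}$, and let $\hat x$ be a point of $\mathcal A$ nearest to $\psi$. Put $f_W=\hat x-t^2(\psi-\hat x)$, so that
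\[
f_W-x+tZ=(1+t^2)(\hat x-x).
\]
The distance $|\hat x-x|$ is at most $2|Z|/t$, and it is either zero or at least $d(x)$. Hence $(\hat x-x)^2\le16Z^4/(t^4d^2)$, and (\ref{gain}) gives
\[
G_m[f_W]\ge(1+t^2)\left(1-96\av{d^{-2}}_m/t^2\right),\qquad m\in M .
\]
Choose $t_1\ge1$ with $t_1^2\ge200\max_{m\in M}\av{d^{-2}}_m$, and use $f_W$ for $t\ge t_1$. This range contributes at most $\int_{t_1}^\infty2t_1^2t^{-3}\dd t=1$ to the delay, so
\begin{equation}
\Delta_m\le\alpha_m(t_1)+1 .
\label{finish}
\end{equation}
Taking $f=\frac12$ below $t_1$ completes Theorem 1(a). For $M=\{m\}$ we can take $t_1^2=50m$. Using $f_H$ on $[1,t_1)$ then gives $\Delta(\{m\})\le C\sqrt m$.

\emph{Sacrificing a few teachers.} Define the tooth
\[
h_{\lambda,a}(\psi)=\big[\lambda-\lambda^2(a-\psi)\big]\one_{a-1/\lambda\le\psi<a}.
\]
By (\ref{stein}),
\begin{equation}
G_m[h_{\lambda,a}]\ge2\lambda D_m(a)-3\lambda^2\Pr\nolimits_m(a-1/\lambda\le\psi<a).
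\label{tooth}
\end{equation}
Take $a=1/\sqrt n$ and $\lambda=t/4$. Since $a$ is the smallest atom of $P_n$, for large $t$ we have
\[
G_n[h_{\lambda,a}]\ge t^2p(n,1)\left[\tfrac12\rho(0)-\tfrac3{32}-o(1)\right]\ge\tfrac1{10}\,p(n,1)\,t^2 .
\]

Let $0<\eta<1$, and call $m$ safe if $\sqrt{m/n}$ is at distance at least $\eta$ from the odd integers. The unsafe $m$ have density $\eta$, because $\sqrt{m/n}$ is equidistributed modulo 2. If $\sqrt m\ge t$, the negative term in (\ref{tooth}) is $O(t)$. If $m$ is safe, we use $\Pr(|Z|+4\ge s)\le C/s^2$ to bound that term by
\[
Ct^2\sum_j\frac{m^{-1/2}}{t^2(j/\sqrt m-a)^2}\le\frac{C\sqrt m}{\eta^2}.
\]
So $G_m[h_{\lambda,a}]\ge-C\eta^{-2}\min(\sqrt m,t)$ for all safe $m$. For large $t$ we use $f=\frac12f_H+c'\eta^2h_{\lambda,a}$ with $c'$ small. By (\ref{hardy}), this student learns every safe $m$. It also has $G_n\ge c_{n,\eta}t^2$, so $\kappa_n>0$. This completes Theorem 1(b).

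\emph{Sacrificing no teacher.} Now take $\lambda=t^{1/3}$, and define the staircase
\[
f_S(\psi)=\sum_{k\le\lambda^2,\ k\text{ odd}}k^{-1/2}\,\one_{\psi<k^{-1/2}} .
\]
It satisfies
\[
f_S\le\frac2{\max(\psi,1/t)}\le\frac{2(|Z|+5)}{x+4/t},
\]
so $\av{f_S^2}_m\le CH_m$. If $m\le\lambda^2$, the step at $m^{-1/2}$ contributes $2m^{-1/2}D_m(m^{-1/2})\ge ct/m$ to (\ref{stein}). For small $c'$, the function $f_1=\frac12f_H+c'f_S$ therefore has
\[
G_m[f_1]\ge c\left(H_m+\frac tm\one_{m\le\lambda^2}\right)\ge c\left(\lambda+\frac{\lambda^2}{\sqrt m}\right)\quad\text{for all }m .
\]
The negative term in (\ref{tooth}) is at most $C(\lambda+\lambda^2/\sqrt m)$, whatever $a$ is. So for small $c''$,
\[
f=\tfrac12f_1+c''\sum_{n\text{ odd}}2^{-n}h_{\lambda,1/\sqrt n}\quad\text{has}\quad G_m[f]\ge c\,2^{-m}m^{-1/2}\,t^{4/3}
\]
for every $m$. Hence $\alpha_m(t)\le C_mt^{2/3}$, which completes Theorem 1(c).

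\emph{Gaps common to all teachers.} It remains to bound $\Delta(M_X)$ from above. Distinct atoms of teachers in $M_X$ satisfy $|x^2-x'^2|\ge1/(4X^2)$. Thus $d(x)\ge1/[4X^2(2x+1)]$, and we can take $t_1=C_1X^2$ in (\ref{finish}). Reaching this value with the gain (\ref{hardy}) would take a time $X^{7/2}$. We do better by finding many points that all the teachers avoid.

Put $K=\sqrt X$ and $\ell=48\sqrt{\ln X}$. Let $L_0$ be a large constant, and suppose that
\[
L_0\le L\le K/L_0,\qquad LX\ell\le t\le t_1 .
\]
Let $\xi_1<\dots<\xi_s$ be the numbers $q^{-1/2}$ with $q$ an \emph{even} integer in $[L^2,4L^2]$. Their spacings are of order $L^{-3}$. For an atom $x=j/\sqrt m$ with $m\in M_X$, the integer $j^2q-m$ is odd and so is not zero. Therefore $|x^2-\xi_i^2|\ge\xi_i^2/(2X)$, which implies
\begin{equation}
|x-\xi_i|\ge\frac{\xi_i}{6X}\ge\frac\ell{12t},\qquad D_m(\xi_i)\le t\,\mathrm e^{-\ell^2/288}\le CX^{-6}.
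\label{gap}
\end{equation}

For $i<s$ let $r_i=\min(\xi_{i+1}-\xi_i,3/K)$. Let $\lambda=1/\max_ir_i$, which is of order $K+L^3$. Define
\[
f_G(\psi)=\lambda^2(\xi_i+r_i-\psi)\quad\text{for }\psi\in[\xi_i,\xi_i+r_i),
\]
and $f_G=0$ outside the union $U$ of these intervals. Then $0\le f_G\le\lambda$, the slope on $U$ is $-\lambda^2$, and $f_G$ rises only at the points $\xi_i$. By (\ref{stein}) and (\ref{gap}),
\[
G_m[f_G]\ge\lambda^2\Pr\nolimits_m(\psi\in U)-o(1).
\]

Call an atom useful if it lies in some $(\xi_i,\xi_{i+1})$, within $2/K$ of $\xi_i$. If $x$ is useful and $|Z|\le1$, then $\psi\in U$ by (\ref{gap}). At least $cL^2$ indices satisfy $\xi_i+2/K<\xi_s$, for instance those with $q\ge2L^2$. For each of them, the first atom of $P_m$ to the right of $\xi_i$ is useful. Any one atom arises in this way from at most $1+CL^3/K$ indices, and each useful atom has mass at least $c/K$. Hence $\Pr_m(\psi\in U)\ge cL^2/(K+L^3)$, and
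\[
G_m[f_G]\ge c\,(KL^2+L^5),\qquad m\in M_X .
\]

The student uses $f_H$ for $1\le t<L_0X\ell$. It then uses $f_G$ with $L=\min\{t/(X\ell),K/L_0\}$ up to $t_1$, and $f_W$ afterwards. By (\ref{time}),
\[
\alpha_m(t_1)\le C\left[\frac{X^2\ell^2}K+\frac{X^2\ell^2}K\int_{L_0}^{K/L_0}\frac{\dd L}L+\frac{X^4}{K^5}\right]\le CX^{3/2}\ln^2X .
\]
Together with (\ref{finish}), this completes Theorem 2.

\emph{The clock-driven student.} We return to (\ref{flow}) and write $u=1-R$. For a bounded function $\Phi(\phi)$, the drift is smooth in $R\in(-1,1)$. The solution stays in this interval because $\dd R^2/\dd\alpha\le1-R^2$.

Let $\mathcal A$ be a finite set of positive numbers. Call a width $w\le1$ admissible if $2w$ is smaller than all distances within $\mathcal A\cup\{0\}$. For $0\le\eta\le1$ define
\[
\Phi_{\mathcal A,w,\eta}(\phi)=\begin{cases}a-\phi&\text{if }|\phi-a|<w\text{ for some }a\in\mathcal A,\\ \eta&\text{otherwise.}\end{cases}
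\]
This rule has two properties.

The first is \emph{locking}. Suppose $\mathcal A$ contains the atoms of $P_m$, and $u\le1$. Substituting $x-\phi$ for $\Phi$ in (\ref{flow}) gives exactly $(1-R^2)-R(1-R)=u$. The actual $\Phi$ differs from $x-\phi$ only if $|x-\phi|\ge w$. This event has probability at most $\av{(x-\phi)^8}_m/w^8\le Cu^4/w^8$. Both integrands have bounded second moments, so $|v_m-u|\le Cu^2/w^4$. Hence there is an absolute constant $c_*\in(0,1)$ such that
\begin{equation}
u\le c_*w^8\quad\Longrightarrow\quad\frac{\dd u}{\dd\alpha}\le-u+\tfrac12u^{3/2}.
\label{lock}
\end{equation}
When $u\le c_*w^8$ we say that $m$ is locked at width $w$. The differential inequality does not involve $\mathcal A$, $w$ or $\eta$.

The second is \emph{capture}. Fix $m$, $\mathcal A$ and $u_*\in(0,1)$, and put $\eta=u_*/2$. The constant rule $\Phi=\eta$ has
\[
v_m=\eta(1-R^2)\av x_m-R\eta^2/2\ge\eta^2/2\quad\text{for }-1<R\le1-u_* .
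\]
On this range of $R$, the density of $\phi$ is uniformly bounded on $[\frac12\min\mathcal A,\infty)$. Indeed, for $R\ge0$ its Normal components have variance at least $u_*$, and for $R<0$ they have negative means. The windows therefore change $v_m$ by $O(\sqrt w)$, uniformly in $R$. For small $w$, the rule $\Phi_{\mathcal A,w,\eta}$ has $v_m\ge\eta^2/4$ on this range. So it gives $u\le u_*$ after a time $8/\eta^2$, from \emph{any} initial overlap.

Let $\mathcal A_k$ be the set of atoms of the first $k$ teachers, and fix an admissible width $w_k$ for it. We build the schedule in stages, so that after stage $k$ each of the first $k$ teachers is locked at width $w_k$. In stage $k$, choose $\eta$ and $w\le w_k$ that capture the $k$th teacher with $\mathcal A=\mathcal A_k$ and $u_*=c_*w_k^8$. The stage has two steps.
\begin{enumerate}
\item If $k>1$, apply $\Phi_{\mathcal A_{k-1},w_{k-1},0}$ for a time $16\ln(1/w)$. By (\ref{lock}), the first $k-1$ teachers have $\dd u/\dd\alpha\le-u/2$, so they end up locked at width $w$.
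\item Apply $\Phi_{\mathcal A_k,w,\eta}$ for a time $8/\eta^2$. The first $k-1$ teachers remain locked at width $w$, and the $k$th becomes locked at width $w_k$.
\end{enumerate}
The schedule is fixed in advance. It covers all $\alpha$, since every stage lasts at least 8. For the $k$th teacher, the inequality in (\ref{lock}) holds at all times after stage $k$. It gives first $u=O(\mathrm e^{-\alpha/2})$, so that $\int\sqrt u\,\dd\alpha<\infty$, and then $u=O(\mathrm e^{-\alpha})$. The delay is finite, which proves Theorem 3.

\section{Conclusions}

Within the flow (\ref{flow}), an overlap-driven student can learn two diluted teachers at the optimal rate, and indeed any finite number of them. It then necessarily fails on all but finitely many others, and on the typical teacher. The over-specialization found in Ref.~\cite{neirotti} is therefore shared by every overlap-driven algorithm with the optimal rate for some diluted teacher.

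The obstruction is that such a student meets all its teachers at the same overlap with the same function, so it must also make progress on their mixtures. A clock removes this constraint, because different teachers can pass through a given overlap at different times. The optimal rate then requires no estimate of the dilution, and no knowledge of the overlap.

We have not determined the best power in Theorem 1(c), which lies between $3/2$ and $4$. The delays of our clock-driven student grow quickly with $m$, and we have not tried to minimize them. The corrections for finite $N$ also remain open.

\appendix

\section{Mixtures of teachers}

The Fisher information is homogeneous and subadditive in the measure, and it does not increase under convolution. Since $D_\nu'/D_\nu=-t\,\mathbb E[Z|\psi]$, every Borel set $V$ satisfies
\begin{equation}
\int_V\frac{D_\nu'^2}{D_\nu}\le t^2\av{Z^2\one_{\psi\in V}}_\nu .
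\label{local}
\end{equation}
We also need the following bound, for measures of mass at most 2:
\begin{equation}
\left|\sqrt{\I(\nu)}-\sqrt{\I(\bar\nu)}\right|\le Ct\,\|D_\nu-D_{\bar\nu}\|_1^{1/4}.
\label{stable}
\end{equation}
To prove it, let $g=\sqrt{D_\nu}$ and $\bar g=\sqrt{D_{\bar\nu}}$, so that $\I(\nu)=4\|g'\|_2^2$. We have
\[
\frac{g''}g=t^2\left(\tfrac12\mathbb E[Z^2-1|\psi]-\tfrac14\mathbb E[Z|\psi]^2\right),
\]
so $\|g''\|_2\le Ct^2$, and likewise for $\bar g$. Moreover $\|g-\bar g\|_2^2\le\|D_\nu-D_{\bar\nu}\|_1$. Now apply $\|y'\|_2^2\le\|y\|_2\|y''\|_2$ to $y=g-\bar g$.

\emph{Proof of Lemma 1(i).} By Scheff\'e's lemma, $D_m\to D_\infty$ in $L^1$. So (\ref{stable}) gives the limit. Put $\theta=\min(tx,1)$ on $x>0$, and split the density of $P_\infty$ as $2\rho(1-\theta^2)+2\rho\theta^2$. The first part has mass at most $1/t$, so it contributes at most $t$ by (\ref{local}). The second part has Fisher information $4\int_0^\infty[(\theta\sqrt{2\rho})']^2\le Ct$ even before smoothing.

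\emph{Proof of Lemma 1(ii).} By (\ref{stirling}), the atoms with $j>X^{(1+\epsilon)/2}$ have total mass at most $2\exp(-X^\epsilon/4)$. By (\ref{local}) they contribute $o(1)$, and we discard them.

For the remaining $j$, extend $p$ to real $m\in[X,2X]$ by Cauchy's integral
\[
p(m,j)=\frac{2^{1-m}\,\Gamma(m+1)}{\Gamma(\frac{m+j}2+1)\,\Gamma(\frac{m-j}2+1)}=\frac4\pi\int_0^{\pi/2}\cos^m\theta\,\cos j\theta\,\dd\theta .
\]
The integral gives $|\partial_m^rp|\le C_rX^{-1/2-r}$. Stirling's formula, for $\Gamma$ and for its logarithmic derivative, gives
\begin{equation}
p\le CX^{-1/2}\mathrm e^{-cj^2/X},\qquad
\partial_m\ln p=-\tfrac12\ln\left(1-\frac{j^2}{m^2}\right)+O\!\left(\frac1m\right)=O\!\left(\frac{1+j^2/X}X\right).
\label{logp}
\end{equation}

The smoothed density of the retained measure $\nu$ is $\sum_j\sum_{m\text{ odd}}y_j(m,\psi)$, where
\[
y_j=\omega(m)\,p(m,j)\,t\rho\big(t\psi-tj/\sqrt m\big).
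\]
Let $\bar\nu$ be the measure obtained on replacing $\sum_{m\text{ odd}}$ by $\frac12\int\dd m$. For $r\ge1$,
\[
\left|\partial_m^r\big(tj/\sqrt m\big)\right|\le C_rX^{1-\epsilon/2-r}\le C_rX^{-r\epsilon/2},\qquad|\partial_m^r\omega|\le C_rX^{-1-r}.
\]
Hence $\int|\partial_m^ry_j|\,\dd\psi\le C_rX^{-3/2-r\epsilon/2}$. Each $y_j$ is smooth and compactly supported in $m$, so the Euler--Maclaurin formula gives
\[
\|D_\nu-D_{\bar\nu}\|_1\le C_r\sum_j\iint|\partial_m^ry_j|\,\dd m\,\dd\psi\le C_rX^{(1-r)\epsilon/2}.
\]
With $r$ large, (\ref{stable}) shows that $\sqrt{\I(\nu)}\le\sqrt{\I(\bar\nu)}+o(1)$.

The $j$th component of $\bar\nu$ is the image of $\frac12\omega p\,\dd m$ under $x=j/\sqrt m$. Since $|\dd m/\dd x|=2m^{3/2}/j$, its density is $\omega p\,m^{3/2}/j$. We use (\ref{logp}) and $\omega'^2/\omega\le CX^{-3}$ to bound its Fisher information before smoothing:
\[
\int\frac{4m^3}{j^2}\left[\partial_m\ln\big(\omega p\,m^{3/2}\big)\right]^2\frac{\omega p}2\,\dd m
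\le\frac{C\sqrt X}{j^2}\left(1+\frac{j^2}X\right)^2\mathrm e^{-cj^2/X}\le\frac{C\sqrt X}{j^2}.
\]
Summing over $j$ gives $\I(\bar\nu)\le C\sqrt X$.

\emph{Proof of Lemma 1(iii).} Since $\psi\sqrt X\ge50$, at least $c\psi\sqrt X$ odd numbers $j$ have $m_j\equiv j^2/\psi^2\in[1.4X,1.6X]$. For each of them, consider the odd $m$ with $|m-m_j|\le X/(10t\psi)$. There are at least $cX/(t\psi)$ such $m$, because $X/(t\psi)\ge X^\epsilon/\ln X$. They lie in $[1.3X,1.7X]$ and satisfy $|j/\sqrt m-\psi|\le1/t$. By (\ref{stirling}), each pair $(m,j)$ has mass $\omega p\ge cX^{-3/2}\rho(\psi)$. So $\nu_X$ gives mass at least $c\rho(\psi)/t$ to $[\psi-1/t,\psi+1/t]$, and $D_{\nu_X}(\psi)\ge c\rho(\psi)$.

\section{Derivation of (\ref{good})}

Write $\nu_X=\nu_g+\nu_b$, where the deleted part $\nu_b$ has mass $\beta\to0$. Let $D=D_g+D_b$ be the corresponding smoothed densities. Put $K=\sqrt X=\delta t$ and $\Lambda=\ln t$. Lemma 1 applies with $\epsilon=\frac14$. We bound $\int D_g'^2/D_g$ on three regions.

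\emph{The region $\psi>\Lambda$.} By (\ref{local}) and the tail bound in (\ref{stirling}), it contributes $o(1)$.

\emph{The region $\psi<50/K$.} Here $x\le(50+|Z|)/K$. So (\ref{stirling}) gives
\[
\av{(1+Z^4)\one_{\psi<50/K}}_m\le C/K,\qquad m\in M_X .
\]
Where $D_g\ge D_b$, we have $D_g'^2/D_g\le4D'^2/D+2D_b'^2/D_b$. By (\ref{local}), this part contributes at most $4\I(\nu_X)+Ct^2\beta/K$. On the remaining part $V$ we have $\int_VD_g\le\int_VD_b\le C\beta/K$. By (\ref{local}) and the Cauchy--Schwarz inequality, $V$ contributes at most $Ct^2\sqrt\beta/K$. The total is at most $CK+o(t)$.

\emph{The region $\Omega=[50/K,\Lambda]$.} By Poisson summation,
\[
\Theta_m(\psi)\equiv\frac2{\sqrt m}\sum_{j\in2\mathbb Z+1}t\rho\big(t(\psi-j/\sqrt m)\big)=\sum_{l\in\mathbb Z}(-1)^l\,\mathrm e^{-\pi^2l^2m/2t^2}\,\mathrm e^{i\pi l\sqrt m\,\psi}.
\]
For $0\le\psi\le\Lambda$, $m\in M_X$ and derivatives of order $k=0,1$, we claim that
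\begin{equation}
D_m^{(k)}(\psi)=2\rho(\psi)\left[\Theta_m^{(k)}(\psi)+O_\delta\!\left(t^k\mathrm e^{-t^2\psi^2/4}+t^{k-1}\Lambda\right)\right].
\label{theta}
\end{equation}
To see this, put $z=t(\psi-j/\sqrt m)$. These values are more than 1 apart, and $t/\sqrt m\le1/\delta$. The terms with $|z|>\Lambda^2$ are negligible on both sides, even compared with $\rho(\Lambda)/t$. For the other terms with $j>0$, Eq.~(\ref{stirling}) gives
\[
p(m,j)=\frac4{\sqrt m}\,\rho(\psi)\left[1+O_\delta\big((1+|z|)\Lambda/t\big)\right].
\]
This produces the second error in (\ref{theta}). The terms of $\Theta_m$ with $j<0$ have $z\ge t\psi$, and they produce the first.

Since $\Theta_m\le C_\delta$, Eq.~(\ref{theta}) gives $D_b\le C_\delta\beta\rho$ on $\Omega$. By Lemma 1(iii), we eventually have $D_g\ge D/2\ge c\rho$ on $\Omega$. This is the second assertion of (\ref{good}). It also gives
\[
\int_\Omega\frac{D_g'^2}{D_g}\le4\I(\nu_X)+C\int_\Omega\frac{D_b'^2}\rho
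\le CK+C_\delta\beta^2(t+\Lambda^2)+C\int_{\mathbb R}\rho\,\Big|\sum_{m\text{ deleted}}\omega(m)\Theta_m'\Big|^2 .
\]

For each $l\ne0$, the $l$th Fourier term of the last sum has the form $\sum_mc_m\mathrm e^{i\pi l\sqrt m\psi}$, with
\[
|c_m|\le C\omega(m)\,|l|\,K\,\mathrm e^{-\pi^2l^2\delta^2/2}.
\]
Its squared norm in $L^2(\rho)$ is
\[
\sum_{m,m'}c_m\bar c_{m'}\,\mathrm e^{-\pi^2l^2(\sqrt m-\sqrt{m'})^2/2}\le Cl^2\mathrm e^{-\pi^2l^2\delta^2}\beta K .
\]
Here we used $\omega\le C/K^2$ and $|\sqrt m-\sqrt{m'}|\ge|m-m'|/(3K)$. Summing the norms over $l$ bounds the last integral by $C_\delta\beta K=o(t)$.

Adding the three regions gives $\I(\nu_g)\le CK+o(t)$ with $C$ absolute, which proves Lemma 2.

\end{document}
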